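# SECOND-ORDER LIMITS OF REGULARIZATIONS THAT COMMUTE WITH SUPREMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moreau envelope commutes with suprema of concave families of convex functions, but in general it is not twice differentiable. We show that no other convex regularization of sufficiently high accuracy can do better. Consider an operator that obeys the supremum rule for segments of affine functions on a Hilbert space, has error at most $\varepsilon$ on the unit ball for normalized affine functions, and has $\mu$-weakly convex values. If $\varepsilon(\varepsilon+\mu)$ is below an absolute constant, then the image of some maximum of two affine functions is not twice differentiable. If all values are differentiable, a second derivative jumps by at least a constant times $1/\varepsilon$. No continuity or invariance of the operator is assumed. In $\mathbb R^n$ the threshold is sharp up to a factor depending on $n$: we construct $\varepsilon$-accurate operators with $C^\infty$ values and Hessians bounded by $C_n/\varepsilon$ that commute with the supremum of every concave family.

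**Key words.** Moreau envelope, supremum function, smoothing, weak convexity, Heisenberg group.

**AMS subject classifications.** 49J52; 26B25; 90C25; 53C17

## 1. Introduction.

The Moreau envelope [13] replaces a convex function by a nearby convex function with Lipschitz gradient. Pérez-Aros and Vilches [16] proved that it satisfies the exact rule

$$\mathrm e_\lambda\Big(\sup_{c\in\mathcal C}f_c\Big)=\sup_{c\in\mathcal C}\mathrm e_\lambda f_c \tag{1.1}$$

whenever $f_c$ depends concavely on $c$. A regularized robust problem is therefore again a robust problem, and they used this to obtain optimality conditions and duality in infinite and stochastic programming. López-Rivera, Pérez-Aros and Vilches [12] extended (1.1) to weakly convex data and applied it in a first-order method.

For second-order methods one would like a rule such as (1.1) for a twice differentiable regularization. The Moreau envelope does not qualify, since the second derivative of $\mathrm e_\lambda\max\{0,\cdot\}$ jumps by $1/\lambda$ at the origin. There are many other candidates: infimal convolutions with general kernels [4], penalization of the index in a given representation of the supremum [1, 14], and the order-preserving $C^\infty$ approximations of Azagra [3].

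The known limitations do not decide whether a suitable operator exists. Kiselman [10] studied the loss of regularity under specific operations, such as marginal functions and vector sums. Samakhoana and Grimmer [17] found the optimal trade-off between accuracy and the Lipschitz constant of the gradient for sublinear functions, but such a trade-off is compatible with $C^\infty$ smoothness. The rigidity theorems for order-preserving transforms in [2, 7] concern bijections of a class of convex functions.

We prove that the jump is forced by the supremum rule itself. It suffices to impose (1.1) on segments of affine functions. Every sufficiently accurate operator with this property and with convex differentiable values produces a jump of order at least $1/\varepsilon$, where $\varepsilon$ is the error (Theorem 4.2). The same holds for $\mu$-weakly convex values as long as $\mu$ is below a small multiple of $1/\varepsilon$. In the other direction, on $\mathbb R^n$ the Moreau envelope is a uniform limit of $C^\infty$-valued operators that satisfy (1.1) exactly and have Hessians of order $1/\lambda$ (Theorem 5.1). Hence, in each finite dimension, the loss of convexity needed to gain a second derivative has order exactly $1/\varepsilon$. To our knowledge, both bounds are new.

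The difficulty in the lower bound is that the operator need not be given by a kernel, commute with adding constants, or depend continuously on the function. We associate with it an order-preserving, possibly discontinuous map of the Heisenberg group. We then prove that, if such a map is close to the identity, its horizontal part has a nondegenerate derivative in the sense of Pansu [15] at some point. Related rigidity theorems [8, 11] assume Sobolev or bi-Lipschitz regularity together with nondegeneracy, whereas here nondegeneracy is the conclusion. We borrow two ideas: linearizing near the identity to reach a system with a finite-dimensional kernel, as in [8], and summing squared errors of affine approximation over scales, as in Dorronsoro [6] and Jones [9].

Section 2 fixes notation. Section 3 contains the theorem on order-preserving maps, Section 4 the lower bound, and Section 5 the matching construction. Section 6 collects some comments.

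## 2. Preliminaries.

### 2.1. Regularization operators.

Let $\mathcal H\ne\{0\}$ be a real Hilbert space, and let $\Gamma_0(\mathcal H)$ be the set of proper, convex, lower semicontinuous functions on it. For $\lambda>0$ we write
$$\mathrm e_\lambda f(x)=\inf_y\Big(f(y)+\frac1{2\lambda}\|x-y\|^2\Big).$$
For $\mu\ge0$, a function $g$ is *$\mu$-weakly convex* if $g+\frac\mu2\|\cdot\|^2$ is convex. In our lower bounds, "differentiable" and "twice differentiable" need only hold along lines.

A *concave family* is a family $(f_c)_{c\in\mathcal C}\subset\Gamma_0(\mathcal H)$, indexed by a nonempty convex set, such that $c\mapsto f_c(x)$ is concave for each $x$ and $\sup_cf_c$ is proper. The following result will be used in Section 5.

PROPOSITION 2.1 ([16, Theorem 3.1]). *Identity (1.1) holds for every concave family and every $\lambda>0$.*

A *hinge* is a maximum of two continuous affine functions, possibly equal. By an *operator* we mean any map $T$ that assigns a function $Tf:\mathcal H\to\mathbb R$ to each hinge $f$.

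DEFINITION 2.2. *An operator $T$ satisfies the supremum rule if*
$$T\max\{\ell_0,\ell_1\}=\sup_{s\in[0,1]}T\big((1-s)\ell_0+s\ell_1\big)\tag{S}$$
*for all continuous affine $\ell_0,\ell_1$. It is $\varepsilon$-accurate if $|T\ell(x)-\ell(x)|\le\varepsilon$ whenever $\ell$ is continuous affine and $\|x\|,\|\nabla\ell\|,|\ell(0)|\le1$.*

For example, $\mathrm e_\lambda$ satisfies (S) and is $\lambda/2$-accurate. Note that (S) gives $T\ell_0\le T\ell_1$ whenever $\ell_0\le\ell_1$.

### 2.2. The ordered Heisenberg group.

Let $\mathbb H=\mathbb R^3$ with the product
$$(a,p,y)(a',p',y')=(a+a',\,p+p',\,y+y'+pa').$$
We think of $z=(a,p,y)$ as a point $(a,y)$ of the plane together with a slope $p$. Put
$$\pi z=(a,p),\qquad t(z)=y-\tfrac12ap,\qquad \omega\big((a,p),(a',p')\big)=pa'-ap'.$$
Then $t(z^{-1})=-t(z)$ and
$$t(zz')=t(z)+t(z')+\tfrac12\omega(\pi z,\pi z').\tag{2.1}$$
It follows that $|z|:=\max\{\|\pi z\|,|t(z)|^{1/2}\}$ is symmetric and subadditive. We set $B_r=\{|z|<r\}$ and call $zB_r$ the ball of center $z$ and radius $r$. The dilations $\delta_s(a,p,y)=(sa,sp,s^2y)$ are automorphisms. Lebesgue measure is invariant under left and right translations, and $\operatorname{vol}B_r=r^4\operatorname{vol}B_1$.

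Right multiplication by $\xi_h=(h,0,0)$ and by $\eta_h=(0,h,0)$ gives the flows of
$$X=\partial_a+p\,\partial_y\qquad\text{and}\qquad P=\partial_p.$$
The field $Z=PX-XP=\partial_y$ commutes with both. Since $(a,p,\alpha\beta)=\xi_a\eta_p\eta_\beta\xi_\alpha\eta_{-\beta}\xi_{-\alpha}$, we have:

(H1) Every element of $B_s$ is a product of six factors $\xi_h$ or $\eta_h$ with $|h|\le2s$.

The set $\mathbb H_+=\{a\ge0,\ p\ge0,\ |t|\le ap/2\}$ is a semigroup. We write $z\preceq z'$ if $z^{-1}z'\in\mathbb H_+$, that is, if
$$a\le a',\qquad p\le p',\qquad p(a'-a)\le y'-y\le p'(a'-a).\tag{2.2}$$
This is the causal order of the sub-Lorentzian Heisenberg group (see [5]). It is preserved by left translations and dilations. For $\hat z=(5,5,25/2)$, formula (2.1) shows that $\hat zB_1$ and $B_1\hat z$ lie in $\mathbb H_+$. Using the centers $z\delta_s\hat z$ and $z\delta_s\hat z^{-1}$, we obtain:

(H2) The ball $zB_{9s}$ contains a ball of radius $s$ of points $\succeq z$, and a ball of radius $s$ of points $\preceq z$.

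We call $u=(u_1,u_2):B_1\to\mathbb R^2$ *admissible* if it is bounded and $u=\pi\circ\Phi$ for some order-preserving map $\Phi:B_1\to\mathbb H$. Its components are nondecreasing. They are also measurable: each curve $s\mapsto z\,(5s,5s,25s^2/2)$ meets the relative boundary of a superlevel set at most once, so this boundary is null by Fubini's theorem. The distributions $Xu_i$ and $Pu_i$ are nonnegative measures, and we put
$$\varrho_u=Pu_1+Xu_2 .$$
For a map $v$ on $B_1$ and $zB_s\subset B_1$, let $v_{z,s}(w)=s^{-1}v(z\delta_sw)$. This rescaling preserves admissibility.

### 2.3. Averages along a random sequence of balls.

Fix a smooth $\chi\ge0$ with $\{\chi>0\}=B_{1/4}$ such that $\phi=\chi^4$ has integral one. Let $\theta\in(0,1/100]$; it will be fixed in Section 3. We write $C_0$ for constants independent of $\theta$, and $C$ for constants that may depend on it.

Let $\zeta_0,\zeta_1,\dots$ be independent with density $\phi$, let $\mathcal F_k$ be generated by $\zeta_0,\dots,\zeta_{k-1}$, and define
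$$z_0=0,\qquad z_{k+1}=z_k\,\delta_{\theta^k}\zeta_k,\qquad z_\infty=\lim_k z_k .$$
Then $|z_k^{-1}z_j|<\theta^k/3$ for $k\le j\le\infty$. For $1\le k\le\infty$, the point $z_k$ has the smooth density
$$\psi_k(z)=\mathbb E\,\phi(zw_k^{-1}),\qquad\text{where } w_k=z_1^{-1}z_k\in B_{\theta/3}.\tag{2.3}$$

Put $\psi=\psi_\infty$. For $v\in L^2(B_1;\mathbb R^2)$, let $M(v)$ be the $2\times2$ matrix with columns $-\int v\,X\psi$ and $-\int v\,P\psi$. Thus $M(v)$ is the $\psi$-average of $Dv=(Xv,Pv)$. Let $N(v)$ be the pair of its off-diagonal entries. Matrices carry the Euclidean norm. Define
$$\Lambda v=\bar v+M(v)\pi,\qquad E(v)=\|v-\Lambda v\|_2,\qquad E^\infty(v)=\sup_{B_1}\|v-\Lambda v\|,$$
where $\bar v$ is the mean of $v$ on $B_1$ and $\|\cdot\|_2$ is the norm of $L^2(B_1)$. The map $\Lambda$ is a projection of norm at most $C_0$ onto the maps of the form $b+A\pi$.

Write $v^{[k]}=v_{z_k,\theta^k}$ and $M_k(v)=M(v^{[k]})$, and define $N_k,E_k,E_k^\infty$ in the same way. For smooth $v$ we have $M_k(v)=\mathbb E[Dv(z_\infty)\mid\mathcal F_k]$. By density, $(M_k(v))_k$ is a martingale for every $v\in L^2$. Since $v^{[k+1]}=(v^{[k]})_{\zeta_k,\theta}$, and rescaling $b+A\pi$ does not change $A$, we also have
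$$\|M_{k+1}(v)-M_k(v)\|\le CE_k(v),\qquad E^\infty_{k+1}(v)\le CE^\infty_k(v).\tag{2.4}$$

## 3. Order-preserving maps close to the identity.

Our aim in this section is to find a point at which an admissible map close to $\pi$ has a nondegenerate derivative. Monotonicity of the components would not suffice, as $\varepsilon(\lfloor a/\varepsilon\rfloor,\lfloor p/\varepsilon\rfloor)$ shows. The first lemma records the extra information carried by the third component of $\Phi$.

A *closed polygon* is a sequence $w_0,\dots,w_L=w_0$ in which each $w_j^{-1}w_{j+1}$ has the form $\xi_h$ or $\eta_h$ with $h\in\mathbb R$. We write $\Delta_jF=F(w_{j+1})-F(w_j)$.

LEMMA 3.1. *Let $u=b+A\pi+\varepsilon v$ be admissible, with $\varepsilon>0$. For every closed polygon in $B_1$,*
$$\Big|\sum_j\omega\big(v(w_j)+v(w_{j+1}),A\Delta_j\pi\big)\Big|\le\varepsilon\sum_j\|v(w_j)\|^2+\frac1\varepsilon\sum_j\Delta_ju_1\,\Delta_ju_2.\tag{3.1}$$

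*Proof.* Consecutive vertices are comparable, and hence so are their images under $\Phi$. Therefore
$$\big|t\big(\Phi(w_j)^{-1}\Phi(w_{j+1})\big)\big|\le\tfrac12\Delta_ju_1\,\Delta_ju_2 .$$
Summing and using (2.1), we get
$$\Big|\sum_j\omega(u(w_j),u(w_{j+1}))\Big|\le\sum_j\Delta_ju_1\,\Delta_ju_2 .$$
For the identity map this says $\sum_j\omega(\pi w_j,\pi w_{j+1})=0$.

Now expand the sum for $u=b+A\pi+\varepsilon v$. The terms containing $b$ cancel. The term of order zero in $\varepsilon$ vanishes, because $\omega(A\cdot,A\cdot)=(\det A)\,\omega$. The coefficient of $\varepsilon$ is the sum on the left of (3.1). The coefficient of $\varepsilon^2$ has absolute value at most $\sum_j\|v(w_j)\|^2$. ∎

The next lemma identifies the limits of small perturbations of $\pi$.

LEMMA 3.2. *Let $u^n=b_n+A_n\pi+\varepsilon_nv^n$ be admissible, with $A_n\to I$, $\varepsilon_n\to0^+$ and $v^n\rightharpoonup v$ in $L^2(B_1)$. Suppose that $Pv_1=Xv_2=0$ on $B_r$, where $1/8\le r\le1$. Then $v$ agrees almost everywhere on $B_r$ with a polynomial map of degree at most $4$. For this representative,*
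$$E(v_{z,\theta})+E^\infty(v_{z,\theta})\le C_0\theta\|v\|_2\qquad\text{whenever } zB_\theta\subset B_r.\tag{3.2}$$

*Proof.* Fix $\varphi\in C_c^\infty(B_r)$. The identity
$$\xi_\alpha\eta_{2\beta}\xi_\alpha=\eta_\beta\xi_{2\alpha}\eta_\beta$$
defines a closed path $\gamma$ with six sides, starting at $0$. Let $\alpha,\beta>0$ be dyadic rationals so small that $z\gamma\subset B_r$ for all $z\in\operatorname{supp}\varphi$.

Put $\nu_n=\|A_n-I\|+\varepsilon_n$. Choose a power of two $h_n$ with $\varepsilon_n/\sqrt{\nu_n}\le h_n<2\varepsilon_n/\sqrt{\nu_n}$. Then $h_n\le2\sqrt{\nu_n}\to0$. For large $n$ we can subdivide $\gamma$ into $O(1/h_n)$ steps $\xi_{\pm h_n}$ or $\eta_{\pm h_n}$, with vertices $\gamma_j$. Apply (3.1) to $w_j=z\gamma_j$.

Omitting the index $n$, a step $\xi_{\pm h}$ gives
$$\Delta_ju_1\Delta_ju_2=A_{11}A_{21}h^2\pm\varepsilon h\,(A_{11}\Delta_jv_2+A_{21}\Delta_jv_1)+\varepsilon^2\Delta_jv_1\Delta_jv_2 .$$
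Here $|A_{21}|\le\nu$, and the middle term telescopes along each side. The steps $\eta_{\pm h}$ are treated symmetrically. Since $(v^n)$ is bounded in $L^2$, the integral of the right side of (3.1) over $z\in\operatorname{supp}\varphi$ is
$$O\big(\varepsilon_n/h_n+\nu_nh_n/\varepsilon_n+h_n\big)=O(\sqrt{\nu_n}).$$
Integrating the sum on the left of (3.1) against $\varphi$ and changing variables, we deduce that
$$\int\omega\Big(v^n(z),\,A_n\sum_j\big(\varphi(z\gamma_j^{-1})+\varphi(z\gamma_{j+1}^{-1})\big)\Delta_j\pi\Big)\,dz\to0 .$$
The inner Riemann sums converge uniformly. Passing to the limit gives
$$\int\varphi(z)\oint_{z\gamma}(v_2\,da-v_1\,dp)\,dz=0 .$$
Since $Xv_2=Pv_1=0$, this means that
$$\alpha v_2(z)-2\beta v_1(z\xi_\alpha)+\alpha v_2(z\xi_\alpha\eta_{2\beta})=-\beta v_1(z)+2\alpha v_2(z\eta_\beta)-\beta v_1(z\eta_\beta\xi_{2\alpha})$$
after integration against $\varphi$. The integrated expressions are smooth in $(\alpha,\beta)$, so they agree for all small $\alpha,\beta\ge0$. Comparing the Taylor coefficients of $\alpha^2\beta$ and $\alpha\beta^2$, we obtain
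$$X^2v_1+2XPv_2=0,\qquad P^2v_2+2PXv_1=0$$
as distributions on $B_r$.

These equations read $X^2v_1=2Zv_2$ and $P^2v_2=-2Zv_1$. As $Z$ commutes with $X$ and $P$, they give $X^3v_1=0$ and $P^3v_2=0$. Locally, $v_1$ depends only on $(a,y)$, and $(\partial_a+p\partial_y)^3v_1=0$ for $p$ in an interval. Thus all third derivatives of $v_1$ vanish, and $v_1$ is a polynomial of degree at most two in $(a,y)$. In the coordinates $(a,p,b)$, where $b=y-ap$, we have $X=\partial_a$ and $P=\partial_p-a\partial_b$. The same argument shows that $v_2$ is a polynomial of degree at most two in $(p,y-ap)$. Since $B_r$ is connected, these representations hold on all of $B_r$.

The coefficients are bounded by $C_0\|v\|_{L^2(B_{1/8})}$. Taylor's formula now gives $v(z\delta_\theta w)=v(z)+\theta Dv(z)\pi w+O(\theta^2\|v\|_2)$ for $w\in B_1$, which proves (3.2). ∎

We draw two consequences. The first is that closeness to a map $b+A\pi$ passes to the next scale while $\varrho_u$ is small.

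LEMMA 3.3. *For every sufficiently small $\theta$ there is $\tau>0$ with the following property. If $u$ is admissible, $0<\kappa\le\tau$, and*
$$\|M(u)-I\|\le\tau,\qquad E^\infty(u)\le\kappa,\qquad\varrho_u(B_1)\le\kappa^{11},$$
*then $E^\infty(u_{z,\theta})\le\kappa$ for all $z\in B_{1/4}$.*

*Proof.* Suppose not, and take counterexamples $u^n,\kappa_n$ with $\tau=1/n$. Write $u^n=\Lambda u^n+\kappa_nv^n$ and $A_n=M(u^n)$. Then $\sup\|v^n\|\le1$, and we may assume that $v^n\rightharpoonup v$. The off-diagonal entries of $A_n$ are $O(\kappa_n^{11})$. Hence $Pv_1=Xv_2=0$, and Lemma 3.2 applies with $r=1$.

We claim that $v^n\to v$ uniformly on $B_{1/3}$. Granting this, (3.2) gives
$$E^\infty(u^n_{z,\theta})\le\kappa_n\big(C_0\theta+o(1)\big)\qquad\text{uniformly for }z\in B_{1/4},$$
which is a contradiction if $C_0\theta<1$.

To prove the claim, omit the index $n$ and put $\xi=\xi_{1/4}$, $\eta=\eta_{1/4}$. Call $z\in B_{3/4}$ *good* if
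$$\big(u_2(z\xi)-u_2(z)\big)+\big(u_1(z\eta)-u_1(z)\big)\le\kappa^2 .$$
Both summands are nonnegative, and their sum has integral at most $\varrho_u(B_1)$ over $B_{3/4}$. So the points that are not good form a set of measure at most $\kappa^9$. For large $n$, every ball of radius $\kappa^2$ in $B_{3/4}$ therefore contains a good point.

Let $z,z'\in B_{1/2}$ be good, with $d=|z^{-1}z'|$ small. By (2.1), $|(z\xi)^{-1}z'\xi|\le C\sqrt d$. By (H1), we can complete the two long steps $z\to z\xi$ and $z'\xi\to z'$ to a closed polygon in $B_1$ by adding twelve steps of size $O(\sqrt d)$.

On the long steps, $\Delta u_1\Delta u_2=O(\kappa^2)$ and $\Delta v^n_2=O(\kappa)$. On the short steps, $\Delta u_1\Delta u_2=O(\kappa(\sqrt d+\kappa))$. Thus the right side of (3.1) is $O(\sqrt d+\kappa)$, while the sum on its left equals
$$\tfrac12\big(v^n_2(z)-v^n_2(z')\big)+O(\sqrt d)+o(1).$$
Repeating the argument with $\eta$ for the first component, we get
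$$\|v^n(z)-v^n(z')\|\le C\sqrt d+o(1),\tag{3.3}$$
where $o(1)$ is uniform in $z,z'$.

By (H2), every $z\in B_{2/5}$ satisfies $z^-\preceq z\preceq z^+$ for some good points $z^\pm\in zB_{9\kappa^2}$. Monotonicity of $u$ gives
$$v^n_i(z^-)-C\kappa\le v^n_i(z)\le v^n_i(z^+)+C\kappa,\qquad i=1,2 .$$
So (3.3) extends to all nearby $z,z'\in B_{2/5}$. Averaging it over small balls and using weak convergence proves the claim. ∎

The second consequence controls the errors $E_k$ in mean square by the fluctuations of the off-diagonal entries alone.

LEMMA 3.4. *For every sufficiently small $\theta$ there are $\tau>0$ and an integer $m\ge1$ such that every admissible $u$ with $\|M(u)-I\|\le\tau$ and $E^\infty(u)\le\tau$ satisfies*
$$\mathbb E\,E_1(u)^2\le\tfrac14E(u)^2+\tfrac14\mathbb E\,E_2(u)^2+m\,\mathbb E\|N_m(u)-N(u)\|^2.\tag{3.4}$$

*Proof.* Suppose that $u^n$ violates (3.4) with $\tau=1/n$ and $m=n$. Then $\varepsilon_n=E(u^n)$ is positive and tends to zero. Write $u^n=\Lambda u^n+\varepsilon_nv^n$, so that $\|v^n\|_2=1$, and pass to a subsequence with $v^n\rightharpoonup v$. The expression
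$$Q(w)=\mathbb E\,E_1(w)^2-\tfrac14\mathbb E\,E_2(w)^2$$
is a continuous quadratic form on $L^2(B_1;\mathbb R^2)$, and
$$\tfrac14+n\,\mathbb E\|N_n(v^n)\|^2<Q(v^n)\le C.\tag{3.5}$$
With $r^n=v^n-v$, weak convergence gives $Q(v^n)=Q(v)+Q(r^n)+o(1)$. We bound the two terms separately.

*The limit.* Let $U=B_{1/4-\theta}$. By (2.3), the densities $\psi_n$ have a common positive lower bound on $U$. So (3.5) shows that $z\mapsto N(v^n_{z,\theta^n})$ tends to zero in $L^2(U)$. For $\varphi\in C_c^\infty(U)$,
$$\int\varphi(z)\,M(v^n_{z,s})_{12}\,dz=-\int v^n_1\,P\varphi_s,\qquad\text{where }\ \varphi_s(w)=\int\varphi\big(w(\delta_s\zeta)^{-1}\big)\psi(\zeta)\,d\zeta .$$
Since $\varphi_s\to\varphi$ in $C^1$ as $s\to0$, we get $Pv_1=0$ on $U$. Likewise $Xv_2=0$ on $U$. By Lemma 3.2, $E(v_{z,\theta})\le C_0\theta$ for $z\in B_{1/4-2\theta}$.

Every other point of $B_{1/4}$ is within Euclidean distance $C_0\theta$ of $\{\chi=0\}$, as one sees by dilating it. At such points $\phi\le C_0\theta^4$. Therefore
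$$Q(v)\le\mathbb E\,E_1(v)^2\le C_0\theta^2+C_0\theta^4\int_{B_{1/4}}\|v_{z,\theta}\|_2^2\,dz\le C_0\theta^2 .$$

*The remainder.* For $r\in L^2$ and $k=1,2$,
$$\mathbb E\|r^{[k]}\|_2^2=\theta^{-2k}\int\|r\|^2W_k,\qquad\text{where }\ W_k(w)=\theta^{-4k}\int_{wB_{\theta^k}}\psi_k .$$
By (2.3), $W_k(w)/\operatorname{vol}B_1$ is an average of values of $\phi$ on $wB_{2\theta}$. On this ball $\sup\phi\le8\inf\phi+C_0\theta^4$, because $\phi=\chi^4$ and $\chi$ is Lipschitz. Hence $W_1\le8W_2+C_0\theta^4$, and
$$\mathbb E\|r^{[1]}\|_2^2\le8\theta^2\,\mathbb E\|r^{[2]}\|_2^2+C_0\theta^2\|r\|_2^2 .$$
Since $r^n\rightharpoonup0$ and $\Lambda$ has finite rank, $\Lambda((r^n)^{[k]})\to0$ boundedly for each value of $z_k$. It follows that
$$Q(r^n)=\mathbb E\|(r^n)^{[1]}\|_2^2-\tfrac14\mathbb E\|(r^n)^{[2]}\|_2^2+o(1)\le C_0\theta^2+o(1).$$

Thus $\limsup Q(v^n)\le C_0\theta^2$, which contradicts (3.5) for small $\theta$. ∎

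We now fix $\theta$, $m$ and $\tau\le1/2$ for which both lemmas hold. All constants are then absolute, and we can prove the main result of this section.

THEOREM 3.5. *There are absolute constants $\varepsilon_0,C>0$ with the following property. If $u$ is admissible and $\sup_{B_1}\|u-\pi\|\le\varepsilon$, where $0<\varepsilon\le\varepsilon_0$, then there are $\bar z\in B_{1/3}$ and a matrix $A$ such that*
$$u(\bar zw)=u(\bar z)+A\pi w+o(|w|)\quad\text{as }w\to0,\tag{3.6}$$
*with $A_{11},A_{22}\ge1/2$ and $0\le A_{12},A_{21}\le C\varepsilon$.*

*Proof.* We omit the argument $u$ from $M_k,N_k,E_k,E^\infty_k$. The hypothesis gives $\|M_0-I\|+E_0^\infty\le C\varepsilon$. Along each flow line of $P$, the function $u_1$ is monotone and within $\varepsilon$ of a constant. The same holds for $u_2$ along $X$. Hence $\varrho_u(B_1)\le C\varepsilon$.

Put
$$\varrho_k=\varrho_{u^{[k]}}(B_1)=\theta^{-4k}\varrho_u(z_kB_{\theta^k}).$$
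The entries of $N_k$ lie in $[0,C\varrho_k]$. Since $z_kB_{\theta^k}\subset z_\infty B_{2\theta^k}$, the quantity $\sup_k\varrho_k$ is at most a constant times the Hardy–Littlewood maximal function of $\varrho_u$ at $z_\infty$. This maximal function exceeds $s$ on a set of volume at most $C\varrho_u(B_1)/s$, by the Vitali covering argument [18, Chapter I]. As $\psi$ is bounded, there is an absolute $C_1$ such that
$$\mathbb P\big(\sup_k\varrho_k>C_1\varepsilon\big)\le\tfrac14.\tag{3.7}$$

Let $\kappa\in(0,\tau]$ be chosen below; the constants $C$ will not depend on it. Take $\varepsilon$ so small that $\|M_0-I\|+E_0^\infty\le\kappa$ and $\max\{\varrho_0,C_1\varepsilon\}\le\kappa^{11}$. Define the stopping time
$$\sigma=\inf\{k:\ \|M_k-I\|>\tau\ \text{ or }\ \varrho_k>\kappa^{11}\}\ge1,$$
and let $\sigma_n=\min\{\sigma,n\}$. By Lemma 3.3 and induction, $E_k^\infty\le\kappa$ for $k\le\sigma$. By (2.4),
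$$E_k+\|N_k\|\le C\kappa\qquad\text{for }k\le\sigma+m.\tag{3.8}$$

On the event $\{k<\sigma_n\}$, apply (3.4) to $u^{[k]}$, conditionally on $\mathcal F_k$. Put $\Sigma=\mathbb E\sum_{k\le\sigma_n}E_k^2$. Summing over $k$ and using (3.8), we get
$$\Sigma\le\tfrac12\Sigma+C\kappa^2+m\,\mathbb E\sum_{k<\sigma_n}\|N_{k+m}-N_k\|^2 .$$
Martingale increments are orthogonal, and each occurs in at most $m$ of these differences. Hence
$$\mathbb E\sum_{k<\sigma_n}\|N_{k+m}-N_k\|^2\le m\,\mathbb E\sum_{j<\sigma_n+m}\|N_{j+1}-N_j\|^2=m\,\mathbb E\|N_{\sigma_n+m}-N_0\|^2\le C\kappa^2 .$$
So $\Sigma\le C\kappa^2$, uniformly in $n$. By (2.4) and orthogonality again,
$$\mathbb E\|M_{\sigma_n}-I\|^2\le C\kappa^2.\tag{3.9}$$
Chebyshev's inequality gives $\mathbb P(\sigma<\infty,\ \|M_\sigma-I\|>\tau)\le C\kappa^2/\tau^2$. Fix $\kappa$ so that this is at most $1/4$. This choice determines $\varepsilon_0$.

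By (3.7), with probability at least $1/2$ we have both $\sigma=\infty$ and $\sup_k\varrho_k\le C_1\varepsilon$. Almost surely on this event, $E_k\to0$ by the bound on $\Sigma$, and $M_k$ converges by (3.9) and the martingale convergence theorem. Fix such an outcome, and put $\bar z=z_\infty$ and $A=\lim M_k$. The entries of $A$ satisfy the stated bounds.

There are constants $b_k$ with $u^{[k]}-b_k\to A\pi$ in $L^2(B_1)$. The components are monotone and the limit is continuous, so (H2) makes the convergence uniform on $B_{1/2}$. If $\theta^{k+1}/7<|w|\le\theta^k/7$, then both $\bar z$ and $\bar zw$ lie in $z_kB_{\theta^k/2}$. Thus $u(\bar zw)-u(\bar z)-A\pi w=o(\theta^k)$, which is (3.6). ∎

## 4. Lower bound for operators that satisfy the supremum rule.

We begin on the real line. For a differentiable $g:\mathbb R\to\mathbb R$, put
$$g''_-(x)=\limsup_{s\downarrow0}\frac{g'(x)-g'(x-s)}s,\qquad g''_+(x)=\liminf_{s\downarrow0}\frac{g'(x+s)-g'(x)}s .$$
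For $z=(a,p,y)\in B_1$, let $\ell_{z,s}(x)=y+s(x-a)$ and consider the hinges
$$f_z^-=\max_{s\in[-1,p]}\ell_{z,s},\qquad f_z^+=\max_{s\in[p,1]}\ell_{z,s}.$$
Let $T$ satisfy (S), and write $L_z=Tf_z^-$ and $R_z=Tf_z^+$. By (S),
$$\max\{L_z,R_z\}=T\big(y+|\cdot-a|\big).\tag{4.1}$$
If $z\preceq z'$, then (2.2) gives $\ell_{z,s}\le\ell_{z',s}$ for $s\le p$ and $\ell_{z,s}\ge\ell_{z',s}$ for $s\ge p'$. Therefore
$$z\preceq z'\quad\Longrightarrow\quad L_z\le L_{z'}\ \text{ and }\ R_z\ge R_{z'}.\tag{4.2}$$

The next proposition uses a point of tangency of $L_z$ and $R_z$ to build an order-preserving map.

PROPOSITION 4.1. *There are absolute constants $\varepsilon_1,C_2>0$ with the following property. Let $T$ be an operator on $\mathbb R$ that satisfies (S) and has convex differentiable values. Suppose that $0<\varepsilon\le\varepsilon_1$ and*
$$|Tf_z^\pm-f_z^\pm|\le\varepsilon\ \text{ on }[-1,1]\qquad\text{for all }z\in B_{1/4}.\tag{4.3}$$
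*Then there are $z\in B_{1/4}$ and $\bar x\in(-1,1)$ such that $g=Tf_z^+$ satisfies*
$$g''_-(\bar x)\le C_2\varepsilon\qquad\text{and}\qquad g''_+(\bar x)\ge\frac1{C_2\varepsilon}.$$

*Proof.* *Construction of $\Phi$.* Let $z=(a,p,y)\in B_{1/4}$ and assume $\varepsilon\le1/12$. The difference $f_z^+(x)-f_z^-(x)$ has the sign of $x-a$ and absolute value at least $\frac34|x-a|$. By (4.3), the point
$$x(z)=\min\{x\in[-1,1]:R_z(x)\ge L_z(x)\}$$
exists and satisfies $|x(z)-a|\le3\varepsilon$. At $x(z)$, the functions $L_z$ and $R_z$ have a common value $Y(z)$. Their maximum is differentiable by (4.1), so they also have a common derivative $q(z)$ there. Convexity and (4.3) give
$$p-4\varepsilon\le2\big(R_z(-\tfrac12)-R_z(-1)\big)\le q(z)\le2\big(L_z(1)-L_z(\tfrac12)\big)\le p+4\varepsilon .$$
Thus $\Phi(z)=(x(z),q(z),Y(z))$ satisfies $\|\pi\Phi(z)-\pi z\|\le5\varepsilon$.

*Preservation of the order.* Let $z\preceq z'$, with images $(x,q,Y)$ and $(x',q',Y')$. By (4.2), $x\le x'$. Consider the convex function $G=\max\{L_z,R_{z'}\}$. Since $R_{z'}(x)\le R_z(x)=L_z(x)$, we have $G(x)=Y$ and $q\in\partial G(x)$. Since $L_z(x')\le L_{z'}(x')=R_{z'}(x')$, we have $G(x')=Y'$ and $q'\in\partial G(x')$. Hence
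$$q(x'-x)\le Y'-Y\le q'(x'-x).$$
If $x<x'$, this implies $q\le q'$. If $x=x'$, the nonnegative function $L_{z'}-L_z$ vanishes at $x$, so $q=q'$. In both cases $\Phi(z)\preceq\Phi(z')$.

Apply Theorem 3.5 to $\pi\circ\delta_4\circ\Phi\circ\delta_{1/4}$. We obtain $z\in B_{1/4}$ at which $\pi\circ\Phi$ has an expansion (3.6), with $A_{11},A_{22}\ge1/2$ and $0\le A_{12},A_{21}<K$, where $K=C\varepsilon$. Write $\Phi(z)=(\bar x,q,Y)$ and $g=R_z$, so that $g(\bar x)=Y$ and $g'(\bar x)=q$. Below, $s>0$ is small and $\Phi(z')=(x',q',Y')$.

*The right side.* Take $z'=z\eta_{s/K}$. By (3.6), $x'\le\bar x+s$ and $q'-q\ge s/(2K)+o(s)$. The points $z$ and $z'$ have the same $a$ and $y$. So (4.1) and (4.2) give
$$R_{z'}\le g\le\max\{L_{z'},R_{z'}\},$$
with equality at $x'$. It follows that $g'(x')=q'$. Hence $g'(\bar x+s)\ge q'$, and $g''_+(\bar x)\ge1/(2K)$.

*The left side.* Take $z'=z\xi_{-5s}\preceq z$. By (3.6), $\bar x-x'\ge2s$ and $q-q'\le5Ks$. The function $D(x)=g(x)-Y-q(x-\bar x)$ is convex and nonnegative. We have $g(x')\le Y'$ by (4.2), and $Y-Y'\ge q'(\bar x-x')$ because $\Phi(z')\preceq\Phi(z)$. Therefore
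$$D(x')\le(q-q')(\bar x-x').$$
On the other hand, the tangent to $D$ at $\bar x-s$ gives
$$D(x')\ge\big(q-g'(\bar x-s)\big)(\bar x-s-x')\ge\tfrac12\big(q-g'(\bar x-s)\big)(\bar x-x').$$
Thus $q-g'(\bar x-s)\le10Ks$, and $g''_-(\bar x)\le10K$. ∎

A change of scale now gives the lower bound in any Hilbert space, with weakly convex values allowed.

THEOREM 4.2. *There are absolute constants $c,C>0$ with the following property. Let $\varepsilon>0$ and $\mu\ge0$ satisfy $\varepsilon(\varepsilon+\mu)\le c$. Let $T$ be an $\varepsilon$-accurate operator on $\mathcal H$ that satisfies (S) and has differentiable, $\mu$-weakly convex values. Then, for every unit vector $e$, there are a $1$-Lipschitz hinge $f$ and $\bar s\in(-1,1)$ such that $g(s)=Tf(se)$ satisfies*
$$g''_-(\bar s)\le C(\varepsilon+\mu)\qquad\text{and}\qquad g''_+(\bar s)\ge g''_-(\bar s)+\frac c\varepsilon .$$
*In particular, $Tf$ is not twice differentiable.*

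*Proof.* Put $\bar\mu=\varepsilon+\mu$ and $r=\sqrt{\varepsilon/\bar\mu}\le1$. For a hinge $\varphi$ on $\mathbb R$, define
$$f_\varphi(x)=r\varphi\big(\langle x,e\rangle/r\big),\qquad\widetilde T\varphi(s)=\frac1r\,Tf_\varphi(rse)+\frac{\bar\mu r}2s^2.\tag{4.4}$$
The operator $\widetilde T$ satisfies (S) and has convex differentiable values. It is $\tilde\varepsilon$-accurate for
$$\tilde\varepsilon=\frac\varepsilon r+\frac{\bar\mu r}2=\frac32\sqrt{\varepsilon\bar\mu}.$$
For $z\in B_{1/4}$ and $|s|\le1$ we have $|\ell_{z,s}(0)|\le1$. So (S) yields (4.3) for $\widetilde T$ with error $\tilde\varepsilon$.

If $c$ is small, Proposition 4.1 provides a $1$-Lipschitz hinge $\varphi$ and a point $\bar x$. Take $f=f_\varphi$ and $\bar s=r\bar x$. Since $(\widetilde T\varphi)''_\pm(\bar x)=r\,(g''_\pm(\bar s)+\bar\mu)$, we obtain
$$g''_-(\bar s)+\bar\mu\le\frac32C_2\bar\mu,\qquad g''_+(\bar s)+\bar\mu\ge\frac2{3C_2\varepsilon}.$$
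As $\bar\mu\le c/\varepsilon$, both conclusions follow for small $c$. ∎

The order $1/\varepsilon$ of the jump is optimal, because $\mathrm e_{2\varepsilon}$ is $\varepsilon$-accurate and its values have $1/(2\varepsilon)$-Lipschitz gradients. For the qualitative conclusion, pointwise convergence can replace uniform accuracy.

COROLLARY 4.3. *Let $(T_k)$ be operators on $\mathcal H$ that satisfy (S) and have $\mu$-weakly convex values for a fixed $\mu\ge0$. Suppose that $T_kf\to f$ pointwise for every hinge $f$. Then, for every sufficiently large $k$, there is a hinge $f$ such that $T_kf$ is not twice differentiable.*

*Proof.* Define $\widetilde T_k$ by (4.4), with $\bar\mu=\mu$ and a fixed $r>0$ such that $\mu r/2\le\varepsilon_1/3$. For each hinge $\varphi$, the convex functions $\widetilde T_k\varphi$ converge pointwise to $\varphi(s)+\mu rs^2/2$, and hence uniformly on $[-1,1]$.

Let $F$ be a sufficiently fine finite net of $B_{1/2}$. By (H2), every $z\in B_{1/4}$ lies between two points $z'\preceq z\preceq z''$ of $F$ whose hinges differ from the corresponding hinges $f^\pm_z$ by at most $\varepsilon_1/3$ on $[-1,1]$. By (4.2), $\widetilde T_k$ satisfies (4.3) with $\varepsilon=\varepsilon_1$ for large $k$. We may assume $C_2\varepsilon_1<1$. Then either some value of $\widetilde T_k$ is not differentiable, or Proposition 4.1 gives a value that is not twice differentiable. ∎

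## 5. A smooth regularization that commutes with suprema.

We now show that the condition on $\varepsilon\mu$ in Theorem 4.2 cannot be removed. The construction rounds a Moreau envelope to a polyhedral function and smooths the result by a partition of unity that does not depend on the function.

THEOREM 5.1. *For each $n\ge1$ there is $C_n>0$ such that, for all $\lambda,\eta>0$, there is a map $T:\Gamma_0(\mathbb R^n)\to C^\infty(\mathbb R^n)$ with the following properties.*

a) *For all $f$ and $x$, $\ |Tf(x)-\mathrm e_\lambda f(x)|\le\eta$ and $\|\nabla^2Tf(x)\|\le C_n/\lambda$.*

b) *For every concave family and every $x$, $\ T(\sup_cf_c)(x)=\max_cTf_c(x)$.*

*Proof.* It suffices to construct one map $S$ with $C^\infty$ values that satisfies b) and
$$|Sf-\mathrm e_1f|\le C_n,\qquad\|\nabla^2Sf\|\le C_n.\tag{5.1}$$
Indeed, with $\kappa=\eta/C_n$ and $s=\sqrt{\lambda\kappa}$, we can then take $Tf(x)=\kappa\,S\big(\kappa^{-1}f(s\,\cdot)\big)(x/s)$.

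*A discrete set of affine functions.* Put $D=1+n/8$, and choose $R\ge1$ such that $d^2/8-2D\ge1+d$ for all $d\ge R$. Fix an integer $J>(n+1)R$. Choose real numbers $\alpha_p$, $p\in\mathbb Z^n$, that depend only on $p$ modulo $J$, in such a way that these $J^n$ numbers together with $1$ are linearly independent over $\mathbb Q$. Let
$$\mathcal L=\{\langle p,\cdot\rangle+b:\ p\in\mathbb Z^n,\ b\in\alpha_p+\mathbb Z\}.$$

For $x\in\mathbb R^n$, join $\ell,\ell'\in\mathcal L$ by an edge if $\ell(x)=\ell'(x)$ and $\|\nabla\ell-\nabla\ell'\|\le R$. Each connected component of this graph has at most $n+1$ elements. Otherwise there would be a connected set of $n+2$ functions $\langle p_j,\cdot\rangle+b_j$ with a common value at $x$. Their slopes would be distinct and within $(n+1)R$ of each other, hence distinct modulo $J$. Choose integers $m_j$, not all zero, with $\sum m_j=0$ and $\sum m_jp_j=0$. Evaluation at $x$ gives $\sum m_jb_j=0$. So $\sum m_j\alpha_{p_j}\in\mathbb Z$, a contradiction.

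Let $A_x\ell$ be the arithmetic mean of the component of $\ell$. It is an affine function with
$$A_x\ell(x)=\ell(x),\qquad\|\nabla A_x\ell-\nabla\ell\|\le nR.\tag{5.2}$$

*Rounding.* For $f\in\Gamma_0(\mathbb R^n)$, let $g=\mathrm e_1f+\frac12\|\cdot\|^2$ and
$$\beta_f(p)=\min_x\big(g(x)-\langle p,x\rangle\big)=\mathrm e_2f(p)-\tfrac12\|p\|^2.\tag{5.3}$$
The function $g$ is $1$-strongly convex with $2$-Lipschitz gradient, so
$$\tfrac14\|p-\nabla g(x)\|^2\le g(x)-\langle p,x\rangle-\beta_f(p)\le\tfrac12\|p-\nabla g(x)\|^2.\tag{5.4}$$
Let $\mathcal L(f)$ consist of the functions $\langle p,\cdot\rangle+b\in\mathcal L$ with $b<\beta_f(p)$. Say that $\ell\in\mathcal L(f)$ is *active for $f$ at $x$* if it has the largest value at $x$ among the members of $\mathcal L(f)$.

Taking a nearest integer vector to $\nabla g(x)$ and the largest allowed $b$, we find a member of $\mathcal L(f)$ whose value at $x$ is at least $g(x)-D$. By (5.4), only finitely many members have this property. Hence active functions exist, and they satisfy
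$$g(x)-D\le\ell(x)\le g(x),\qquad\|\nabla\ell-\nabla g(x)\|^2\le4D.\tag{5.5}$$
Let $\ell$ be active at $x$, let $\ell'\in\mathcal L(f)$, and put $d=\|\nabla\ell-\nabla\ell'\|$. By (5.4) and (5.5),
$$\ell(x)-\ell'(x)\ge d^2/8-2D.\tag{5.6}$$
In particular, any two active functions are joined by an edge. So $A_xf:=A_x\ell$ does not depend on the choice of the active function $\ell$.

*Neighborhoods independent of $f$.* The differences $\ell(x)-\ell'(x)$, for $\ell,\ell'\in\mathcal L$ with $d\le R$, lie in finitely many classes modulo $1$. These classes do not change when $x$ is translated by $\mathbb Z^n$. Together with (5.6), this gives a $\mathbb Z^n$-periodic function $\gamma:\mathbb R^n\to(0,1]$, independent of $f$, such that
$$\ell(x)-\ell'(x)\ge\gamma(x)(1+d)$$
whenever $\ell$ is active for $f$ at $x$ and $\ell'\in\mathcal L(f)$ is not.

Let $V_x$ be the open Euclidean ball of center $x$ and radius $\gamma(x)/(2nR+1)$. For such $\ell$ and $\ell'$, (5.2) shows that $\ell'<\ell$ and $A_x\ell'<A_x\ell$ on $V_x$. Consequently:

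(i) a function that is active for $f$ at a point of $V_x$ is active for $f$ at $x$;

(ii) if $\mathcal L(h)\subset\mathcal L(f)$, then $A_xh\le A_xf$ on $V_x$.

For (ii), take $\ell'$ active for $h$ at $x$. If it is also active for $f$, then $A_xh=A_xf$. Otherwise the strict inequality above applies.

*The operator.* Cover $[0,1]^n$ by finitely many balls $V_x$, and let $(V_{x_i})_i$ be the family of all their integer translates. Choose a subordinate smooth partition of unity $(\chi_i)$ consisting of translates of finitely many functions. Define
$$Sf=\sum_i\chi_i\,A_{x_i}f-\tfrac12\|\cdot\|^2 .$$
This function is $C^\infty$.

Fix $w\in\mathbb R^n$ and a function $\ell$ active for $f$ at $w$. If $w\in\operatorname{supp}\chi_i$, then (i) gives $A_{x_i}f=A_{x_i}\ell$. By (5.2), both the value and the gradient of $A_{x_i}f-\ell$ at $w$ have norm at most $nR$. Now (5.1) follows from (5.5) and the identity
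$$Sf+\tfrac12\|\cdot\|^2-\ell=\sum_i\chi_i\,(A_{x_i}f-\ell).$$

Finally, let $f=\sup_cf_c$ for a concave family. Proposition 2.1 and (5.3) give $\beta_f=\sup_c\beta_{f_c}$. Since the inequality defining $\mathcal L(f)$ is strict, $\mathcal L(f)=\bigcup_c\mathcal L(f_c)$. By (ii), $Sf_c\le Sf$ for all $c$. A function $\ell$ that is active for $f$ at $w$ belongs to some $\mathcal L(f_c)$. By (i), it is active for $f$, and hence for $f_c$, at every $x_i$ with $\chi_i(w)>0$. Therefore $Sf_c(w)=Sf(w)$, which proves b). ∎

Combining the two theorems, we obtain the order of the loss of convexity. Let $\mu_n(\varepsilon)$ be the infimum of all $\mu\ge0$ for which some $\varepsilon$-accurate operator on $\mathbb R^n$ satisfies (S) and has twice differentiable, $\mu$-weakly convex values.

COROLLARY 5.2. *Let $c$ be the constant of Theorem 4.2. For all $n\ge1$ and $0<\varepsilon\le\sqrt{c/2}$,*
$$\frac c{2\varepsilon}\le\mu_n(\varepsilon)\le\frac{C_n}\varepsilon .$$
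*The upper bound is achieved by a map on $\Gamma_0(\mathbb R^n)$ that has $C^\infty$ values and commutes with the supremum of every concave family.*

*Proof.* Theorem 4.2 forces $\varepsilon(\varepsilon+\mu)>c$, which gives the lower bound. For the upper bound, apply Theorem 5.1 with $\lambda=\varepsilon$ and $\eta=\varepsilon/2$. ∎

*Remark 5.3.* Adding $C_n\|\cdot\|^2/(2\lambda)$ to the operator of Theorem 5.1 gives an operator with convex $C^\infty$ values that commutes with all concave suprema. It stays within $\eta$ of $\mathrm e_\lambda f$ plus a fixed quadratic. Thus convexity, smoothness and the supremum rule are compatible, and the obstruction in Theorem 4.2 appears only at high accuracy. Also, for fixed $x$, the number $Sf(x)$ takes only countably many values. So the supremum rule does not force an operator to commute with adding constants, or even to depend continuously on them.

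## 6. Final comments.

Theorem 4.2 shows that the rule (1.1) of [16] cannot be transferred to any sufficiently accurate regularization with convex, twice differentiable values. This is already so for maxima of two affine functions of one variable. Among such regularizations with differentiable values, the Moreau envelope has the smallest worst-case jump of the second derivative, up to an absolute constant. In finite dimensions, a loss of convexity of order $1/\varepsilon$ is necessary to gain a second derivative and sufficient to gain all derivatives.

Our absolute constants come from compactness arguments and are not explicit. We have not determined whether $C_n$ can be chosen independently of $n$, or whether Theorem 5.1 has an analogue in infinite-dimensional Hilbert spaces.

## REFERENCES

[1] S. Adly, J. J. Maulén, and E. Vilches, *Penalty-based smoothing and accelerated inertial dynamics for convex supremum optimization*, arXiv:2601.15208, 2026.

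[2] S. Artstein-Avidan and V. Milman, *The concept of duality in convex analysis, and the characterization of the Legendre transform*, Ann. of Math. (2), 169 (2009), pp. 661–674.

[3] D. Azagra, *Global approximation of convex functions*, arXiv:1112.1042, 2011.

[4] A. Beck and M. Teboulle, *Smoothing and first order methods: a unified framework*, SIAM J. Optim., 22 (2012), pp. 557–580.

[5] S. Borza, W. Klingenberg, and P. Wood, *Optimal transport on the sub-Lorentzian Heisenberg group*, arXiv:2504.03062, 2025.

[6] J. R. Dorronsoro, *A characterization of potential spaces*, Proc. Amer. Math. Soc., 95 (1985), pp. 21–31.

[7] D. I. Florentin and A. Segal, *Stability of order preserving transforms*, arXiv:1510.03914, 2015.

[8] D. V. Isangulova and S. K. Vodopyanov, *Sharp geometric rigidity of isometries on Heisenberg groups*, arXiv:1204.3441, 2012.

[9] P. W. Jones, *Lipschitz and bi-Lipschitz functions*, Rev. Mat. Iberoamericana, 4 (1988), pp. 115–121.

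[10] C. O. Kiselman, *Regularity classes for operations in convexity theory*, Kodai Math. J., 15 (1992), pp. 354–374.

[11] B. Kleiner, S. Müller, and X. Xie, *Rigidity of flag manifolds*, arXiv:2201.01648, 2022.

[12] S. López-Rivera, P. Pérez-Aros, and E. Vilches, *A projected variable smoothing for weakly convex optimization and supremum functions*, arXiv:2502.00525, 2025.

[13] J. J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France, 93 (1965), pp. 273–299.

[14] Yu. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program., 103 (2005), pp. 127–152.

[15] P. Pansu, *Métriques de Carnot-Carathéodory et quasiisométries des espaces symétriques de rang un*, Ann. of Math. (2), 129 (1989), pp. 1–60.

[16] P. Pérez-Aros and E. Vilches, *Moreau envelope of supremum functions with applications to infinite and stochastic programming*, SIAM J. Optim., 31 (2021), pp. 1635–1657.

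[17] T. Samakhoana and B. Grimmer, *The optimal smoothings of sublinear functions and convex cones*, arXiv:2508.06681, 2025.

[18] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*, Princeton University Press, Princeton, NJ, 1993.
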